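\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{JOINING THE SHORTEST ORBIT QUEUE WITH CLASS-DEPENDENT SERVICE TIMES: SUBCRITICAL INSTABILITY AND A SHARP THRESHOLD FOR TWO ORBITS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized join the shortest orbit queue system with Poisson arrivals, first-in first-out orbits and constant retrial rates, when each arrival stream has its own service time distribution with finite mean. Although there is only one server, routing to the shortest orbit can make the system transient at loads that another routing rule carries. For two orbits, fed by one smart and two dedicated streams, we prove that the policy is throughput optimal if and only if the ratio $\kappa\geq1$ of the retrial rates is at most $3$. For $\kappa>3$, the largest load that guarantees stability for every traffic mix is exactly $\sqrt{8(\kappa-1)}/(\kappa+1)$. Both facts follow from one sharp worst-case criterion, which covers all weighted versions of the policy. No such tolerance holds uniformly in the number of orbits: for each $N\geq64$ we construct a transient system with $N$ orbits, load just below one, and retrial rates within a factor $1+4/\sqrt N$. For any number of orbits, full capacity is attained if the orbit lengths are divided by the retrial rates, or if all streams have the same mean service time.
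\end{abstract}

\section{Introduction}
The \textit{generalized join the shortest orbit queue} (GJSOQ) system of Dimitriou \cite{dim21} has one server, no waiting room and two orbits. A blocked job of a \textit{dedicated} stream goes to a prescribed orbit, and a blocked job of the \textit{smart} stream goes to the shorter one. The job at the head of orbit $i$ retries at rate $\alpha_i$. In \cite{dim21} all jobs have the same exponential service time. A stability criterion is conjectured there, and simulations suggest that the policy pools the two orbits efficiently, even when $\alpha_1\neq\alpha_2$.

The first requirement on a load balancing rule is \textit{throughput optimality}: it should be stable whenever some routing rule is. We ask whether GJSOQ meets this requirement when the streams have different service times, as is usual in multiclass retrial models \cite{dim18,amn}. One expects that it does. Routing changes neither the work that a job brings nor the rate at which a nonempty orbit retries. We show that the answer in fact depends on the retrial rates, and for two orbits we locate the transition exactly.

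\subsection{Related work}
For constant retrial rates without routing, the two-orbit Markovian system was solved by Avrachenkov, Nain and Yechiali \cite{any}. Necessary conditions for $N$ orbits are given in \cite{amns}, and sufficient ones in \cite{ams}. Avrachenkov, Morozov and Nekrasova \cite{amn} proved that the natural load conditions are necessary and sufficient for two orbits with general class-dependent service times. Shortest-orbit routing was introduced in \cite{dim20} and extended in \cite{dim21}. The papers \cite{dim21,amn} are the closest to this one. In both, all jobs in an orbit have the same service time distribution, so the orbit lengths form a random walk in the quadrant. This structure is lost when routing and class-dependent service are combined, because the order of the jobs in each orbit then matters.

For parallel servers with restricted access, shortest-queue routing has been proved stable under the natural load conditions in a range of settings \cite{fc,fm,br11,cjs}. Instability is known when jobs are assigned to servers that process them inefficiently \cite{shar}, and when routing decisions contain errors \cite{mp}. In networks with feedback, Dai, Hasenbein and Kim \cite{dhk} showed that mean values need not determine stability, although they do under a homogeneity condition. Growing oscillations in subcritical multiclass networks go back to work such as \cite{rs,br94}.

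We use the fluid method of Rybko and Stolyar \cite{rs} and Dai \cite{dai}, and a transience argument of the kind found in \cite{br94,meyn}. The versions that we need are proved in the appendices.

\subsection{Contribution}
Throughout, arrivals are Poisson, orbits are first-in first-out (FIFO), and service times are general with finite means.

\paragraph{Fundamental contribution}
Consider two orbits. Let $\lambda$ be the total arrival rate and $\rho$ the work arriving per unit time. Theorem \ref{two} shows that the decisive quantity is
\[
g=\rho^2\Big(1+\frac{\lambda}{2\min\{\alpha_1,\alpha_2\}}\Big).
\]
If $g\leq1$, every traffic mix that satisfies the natural load conditions is stable. If $g>1$, and the totals $\lambda,\rho$ are compatible with those conditions, some mix with these totals satisfies them and is transient. The threshold $3$ and the exact guaranteed load follow (Corollary \ref{three}). The criterion is sharp in the worst case over mixes; we do not determine the stability region of each individual mix.

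Theorem \ref{many} shows that, with sufficiently many orbits and overlapping access sets, an arbitrarily small difference between retrial rates can destroy throughput optimality. Different mean service times are essential in both results. With a common mean, as in \cite{dim21}, the load conditions are sufficient (Proposition \ref{cap}).

The stability proof uses a Lyapunov functional that measures, job by job, the work stored in the orbits in excess of a reference composition. Functionals that integrate over the contents of a FIFO queue appear in Bramson's entropy method \cite{br96}. Ours is of total variation type, and it reaches exactly the boundary at which instability begins. The construction for many orbits borrows the principle of the voltage multiplier in electronics \cite{dickson}.

\paragraph{Application oriented contribution}
In the relay networks that motivate \cite{dim21}, the orbits are relays and the streams are sources, whose packet lengths may differ. With two relays, comparing packet counts loses no throughput for any traffic mix precisely when the retransmission rates are within a factor of three. Dividing each count by the relay's retransmission rate loses no throughput for any number of relays.

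Section \ref{model} defines the model. Section \ref{stab} gives the fluid equations and the capacity region. The main results are stated in Section \ref{main}, proved in Section \ref{proofs} and illustrated in Section \ref{num}.

\section{System model}\label{model}
There are $N$ orbits, one server without waiting room, and finitely many independent streams. Stream $k$ is Poisson with rate $\lambda_k>0$. Its service times are i.i.d.\ with mean $m_k\in(0,\infty)$, and it has access to a nonempty set $J_k$ of orbits. Each orbit belongs to some $J_k$. Let $Q_i$ be the number of jobs in orbit $i$, and fix weights $w_i>0$.

A job that finds the server idle enters service. A blocked job of stream $k$ joins the end of an orbit $i\in J_k$ that minimizes $Q_i/w_i$, with ties broken uniformly at random. The head of orbit $i$ retries at the points of a Poisson process of rate $\alpha_i>0$, and enters service if the server is idle. Equal weights give the \textit{shortest-orbit policy}. The \textit{two-orbit system} has three streams, with $J_0=\{1,2\}$, $J_1=\{1\}$ and $J_2=\{2\}$.

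Put $\lambda=\sum_k\lambda_k$, $\alpha=\sum_i\alpha_i$ and $\rho=\sum_k\lambda_km_k$. For a nonempty set $J$ of orbits, put $\lambda(J)=\sum_{k:J_k\subseteq J}\lambda_k$ and $\alpha(J)=\sum_{i\in J}\alpha_i$. The \textit{load} is
\begin{equation}
\ell=\rho\Big(1+\max_J\frac{\lambda(J)}{\alpha(J)}\Big).
\end{equation}
Thus $\ell<1$ if and only if $\rho<1$ and
\begin{equation}
b\lambda(J)<\alpha(J)\quad\text{for all }J,\qquad\text{where }b=\frac{\rho}{1-\rho}.\label{sub}
\end{equation}

We measure time $t$ on the \textit{idle clock}, which stops during services. A service, together with all arrivals during it, then becomes a single transition. Let $X(t)$ consist of the $N$ ordered lists of the stream labels of the orbiting jobs, and write $|X|=|Q|=\sum_iQ_i$. Then $X$ is a right-continuous Markov chain on a countable set, with transition rates at most $\lambda+\alpha$. The empty state $\emptyset$ is accessible from every state.

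The system is \textit{stable} if $\emptyset$ is positive recurrent, and \textit{transient} if $\emptyset$ is transient. In the latter case $|X(t)|\to\infty$ almost surely. Services begin at a rate between $\lambda$ and $\lambda+\alpha$ per unit of idle time and have bounded means. Hence stability is equivalent to a finite mean regeneration cycle in real time.

For given retrial rates and access sets, a policy is \textit{throughput optimal} if it is stable for all arrival rates and service time distributions with $\ell<1$. Proposition \ref{cap} justifies the name.

\section{On the stability condition}\label{stab}
A sample path is determined by its initial state, the outcomes of ties, and the following independent \textit{primitives}.
\begin{itemize}
\item $F_k$, a Poisson process of rate $\lambda_k$, counts arrivals of stream $k$ in idle time.
\item $P_k$, a Poisson process of rate $\lambda_k$, counts arrivals of stream $k$ in busy time.
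\item $H_i$, a Poisson process of rate $\alpha_i$, counts retrial epochs of orbit $i$ in idle time.
\item $S_k(v)$ is the sum of the first $\lfloor v\rfloor$ service times of stream $k$. Its rate is $m_k$.
\end{itemize}
Let $B(t)$ be the total length of the services begun by idle time $t$. Let $A_{ki}(t)$ count the jobs of stream $k$ that have joined orbit $i$ by then, and let $D_i(t)$ count the departures from orbit $i$. Put $A_i=Q_i(0)+\sum_kA_{ki}$.

Let $\Gamma_i(y)$ be the sum of the mean service times of the first $y$ jobs of orbit $i$, beginning with those present at time $0$. We interpolate $\Gamma_i$ linearly. If only finitely many jobs ever enter the orbit, we continue $\Gamma_i$ with a slope $m_k$ such that $i\in J_k$.

A \textit{fluid path} consists of numbers $Q_i(0)\geq0$ and nondecreasing Lipschitz functions $B,A_{ki},D_i,\Gamma_i$ that vanish at $0$, with the following properties. First, $A_{ki}=0$ for $i\notin J_k$, and $\Gamma_i'$ lies between the least and the greatest $m_k$ with $i\in J_k$. Second,
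\begin{align}
&Q_i=A_i-D_i\geq0,\qquad\textstyle\sum_iA_{ki}=\lambda_kB,\label{f1}\\
&D_i'\leq\alpha_i,\quad\text{with equality when }Q_i>0,\label{f2}\\
&A_{ki}'=0\quad\text{when }Q_i/w_i>\textstyle\min_{j\in J_k}Q_j/w_j,\label{f3}\\
&\Gamma_i(A_i(t))=\Gamma_i(A_i(0))+\textstyle\sum_km_kA_{ki}(t),\label{f4}\\
&B(t)=\rho t+\textstyle\sum_i\Gamma_i(D_i(t)).\label{f5}
\end{align}
Statements about derivatives are meant almost everywhere. We often use that the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

For $\rho<1$ define
\[
L_i(t)=\alpha_it-D_i(t),\qquad W_i=\Gamma_i(A_i)-\Gamma_i(D_i),\qquad Z=\frac{1}{1-\rho}\sum_iW_i .
\]
Here $L_i$ is the unused retrial capacity and $W_i$ is the work in orbit $i$. The function $Z$ lies between two positive multiples of $|Q|$. By \eqref{f1}, \eqref{f4} and \eqref{f5},
\begin{equation}
Z'=b-B',\qquad B'\geq\rho.\label{Z}
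\end{equation}

Consider sample paths $X^n$ and scales $r_n\to\infty$ with $|X^n(0)|=O(r_n)$. Scale each function $Y$ of the $n$th path to $Y(r_n\,\cdot)/r_n$. We call the sequence \textit{regular} if each scaled primitive converges, locally uniformly, to the linear function given by its rate. We call it \textit{convergent} if the scaled $Q_i(0),B,A_{ki},D_i,\Gamma_i$ converge locally uniformly. These are deterministic notions.

\begin{lemma}\label{fluid}
Every regular sequence has a convergent subsequence. The limit of a convergent regular sequence is a fluid path.
\end{lemma}

\begin{lemma}\label{lyap}
Suppose that there are $c,C>0$ such that every fluid path admits a Lipschitz function $V$ with $c|Q|\leq V\leq C|Q|$, and with $V'\leq-c$ when $Q\neq0$. Then the system is stable.
\end{lemma}

\begin{lemma}\label{escape}
Let $\cG$ be a set of nonempty states, and let $\Phi>0$ be a function on $\cG$. Assume that $|x|/\Phi(x)$ is bounded, and that $\Phi$ is unbounded on the states of $\cG$ accessible from $\emptyset$. Suppose that $\theta>1$ and $t_*<\infty$ have the following property. For every convergent regular sequence with $X^n(0)\in\cG$ and $r_n=\Phi(X^n(0))$, and for all large $n$, there is $\tau_n\leq t_*r_n$ such that
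\begin{equation}
X^n(\tau_n)\in\cG,\qquad\Phi(X^n(\tau_n))\geq\theta r_n,\qquad X^n\neq\emptyset\text{ on }[0,\tau_n].\label{ret}
\end{equation}
Then the system is transient.
\end{lemma}

The three lemmas are proved in Appendices \ref{appA}--\ref{appC}.

\begin{proposition}\label{cap}
For any $N$ and any access sets, stability implies $\ell<1$. Conversely, $\ell<1$ implies stability in each of the following cases:
\begin{enumerate}
\item[(i)] the weights $w_i$ are proportional to the rates $\alpha_i$;
\item[(ii)] all the means $m_k$ are equal.
\end{enumerate}
\end{proposition}
\begin{proof}
In a stable system $D_i(t)/t\to\alpha_i\pi(Q_i>0)<\alpha_i$, where $\pi$ is the stationary distribution. Start from $\emptyset$, and let $t\to\infty$ along the returns to $\emptyset$. At these times
\[
B=\sum_kS_k\big(F_k+P_k(B)\big)=(\rho+o(1))(t+B).
\]
Also $B\leq\sum_kS_k(F_k+\sum_iH_i)=O(t)$. Hence $\rho<1$ and $B/t\to b$. At the same times $\sum_{k:J_k\subseteq J}P_k(B)\leq\sum_{i\in J}D_i$, which gives \eqref{sub}.

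For (i), consider a fluid path. Put $x=\max_iQ_i/\alpha_i$ and $\beta=\max_J\lambda(J)/\alpha(J)$. When $x>0$, let $J$ be the set of maximizers. By \eqref{f3}, only streams with $J_k\subseteq J$ feed $J$, so $\alpha(J)x'=\lambda(J)B'-\alpha(J)$. Therefore $(x+\beta Z)'\leq\beta b-1<0$, and Lemma \ref{lyap} applies.

For (ii), let $m$ be the common mean and let $J$ be the set of nonempty orbits. In the same way $|Q|'=\lambda(J)B'-\alpha(J)$. Since $Z=m|Q|/(1-\rho)$, equation \eqref{Z} gives
\[
\Big(1+\frac{m\lambda(J)}{1-\rho}\Big)|Q|'=b\lambda(J)-\alpha(J)<0 .
\]
Apply Lemma \ref{lyap} with $V=|Q|$.
\end{proof}

\begin{remark}
The necessity argument applies to every routing rule that depends on the current lists, so $\{\ell<1\}$ is the capacity region; compare \cite{amns}. The two Lyapunov functions adapt standard ones for shortest-queue routing \cite{fc,dhk}. Part (ii) settles the stability question for the model of \cite{dim21}. In the notation of that paper, where $\rho$ stands for our $\rho(1+\lambda/\alpha)$, the criterion is $\rho<1$, $f_1<0$, $f_2<0$.
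\end{remark}

\section{Main results}\label{main}
\subsection{A sharp threshold for two orbits}
In the two-orbit system, normalize $w_1+w_2=1$ and label the orbits so that $w_2/\alpha_2\geq w_1/\alpha_1$. Define
\begin{equation}
g=\rho^2\Big(1+\frac{w_2\lambda}{\alpha_2}\Big).\label{gain}
\end{equation}

\begin{theorem}\label{two}
For the two-orbit system the following statements hold, whatever the service time distributions with the given means.
\begin{enumerate}
\item[(a)] If $\ell<1$ and $g\leq1$, the system is stable.
\item[(b)] Fix $\alpha_1,\alpha_2,w_1,w_2,\lambda,\rho$ with $\rho(1+\lambda/\alpha)<1$ and $g>1$. There is $\eps>0$ such that every system with these parameters and with $\lambda_1,\lambda_2,m_0,m_1\leq\eps$ has load $\ell=\rho(1+\lambda/\alpha)<1$ and is transient.
\end{enumerate}
\end{theorem}
\begin{proof}
See subsections \ref{pa} and \ref{pb}.
\end{proof}

Informally, $g$ is the growth factor of a cycle. Suppose that the jobs of stream $2$ are rare and long, and that orbit $2$ holds only such jobs, with total work $1$. They are served almost back to back. Meanwhile about $\lambda$ short smart jobs are blocked, and orbit $2$ receives $w_2\lambda$ of them, mixed with long jobs of total work $\rho$. Clearing this batch takes idle time $w_2\lambda/\alpha_2$ and busy time $\rho(1+w_2\lambda/\alpha_2)$. During that period the smart jobs prefer orbit $1$. So orbit $2$ again collects only long jobs, now with total work $g$.

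\begin{corollary}\label{three}
In the two-orbit system put $q=\alpha_2/(w_2\alpha)\in(0,1]$. The policy is throughput optimal if and only if $q\geq1/2$. If $q<1/2$, put $\ell^*=2\sqrt{q(1-q)}$. Then every system with $\ell\leq\ell^*$ is stable, and each $\ell\in(\ell^*,1)$ is the load of a transient system.

In particular, let $\kappa\geq1$ be the ratio of the two retrial rates. The shortest-orbit policy is throughput optimal if and only if $\kappa\leq3$, and for $\kappa>3$
\[
\ell^*=\frac{\sqrt{8(\kappa-1)}}{\kappa+1}.
\]
\end{corollary}
\begin{proof}
The inequality $g>1$ is equivalent to
\[
\rho(1+\lambda/\alpha)>(1-q)\rho+q/\rho .
\]
The left side is at most $\ell$. If $q\geq1/2$, the right side exceeds $1$ for all $\rho\in(0,1)$. If $q<1/2$, its minimum is $\ell^*$, attained at $\rho=\sqrt{q/(1-q)}<\ell^*$. The stability claims follow from Theorem \ref{two}(a). For the converse, take this $\rho$, choose $\lambda$ with $\rho(1+\lambda/\alpha)=\ell$, and apply part (b). Equal weights give $q=2/(\kappa+1)$.
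\end{proof}

\subsection{Many orbits with nearly equal retrial rates}
By Proposition \ref{cap}(i), the shortest-orbit policy is throughput optimal for every $N$ if the retrial rates are equal. Equality cannot be relaxed by a factor independent of $N$.

\begin{theorem}\label{many}
For every $N\geq64$ there is a system with $N$ orbits and $\ell<1$ that is transient under the shortest-orbit policy, and in which every retrial rate is $1$ or $1+4/\sqrt N$. Each stream has access to one orbit or to two consecutive orbits. Only the means of the service times are prescribed.
\end{theorem}
\begin{proof}
See subsection \ref{pm}. The load of the system constructed there is close to $1$.
\end{proof}

\section{Proofs of main results}\label{proofs}
For two orbits put $G=w_1Q_2-w_2Q_1$. Smart jobs join orbit $1$ when $G>0$ and orbit $2$ when $G<0$. We write $z^\pm=\max\{\pm z,0\}$.

\subsection{Proof of Theorem \ref{two}(a)}\label{pa}
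We verify the hypothesis of Lemma \ref{lyap} in four cases. Only the last one uses $g\leq1$. All derivatives are taken at times when $Q\neq0$.

\paragraph{Case 1: $b(\lambda_0+\lambda_2)<\alpha_2$.}
Put $x_i=Q_i/\alpha_i$ and $\beta=\max\{\lambda_1/\alpha_1,(\lambda_0+\lambda_2)/\alpha_2\}$. Then $\beta b<1$ and $\lambda/\alpha\leq\beta$. If $x_1>x_2$, our labelling gives $G<0$, so $A_1'=\lambda_1B'$. If $x_2>x_1$, we use $A_2'\leq(\lambda_0+\lambda_2)B'$. If $x_1=x_2$, both have derivative $\lambda B'/\alpha-1$. In all three situations, $V=\max\{x_1,x_2\}+\beta Z$ satisfies $V'\leq\beta b-1<0$.

\paragraph{Case 2: $m_0\geq\max\{m_1,m_2\}$.}
Take $V=|Q|+\lambda Z$. If both orbits are nonempty, $V'=\lambda b-\alpha<0$. If only orbit $i$ is nonempty, it receives no smart jobs. Since $\Gamma_i'\geq m_i$,
\[
(1-\rho)(b-B')=W_i'\leq m_i(\lambda_iB'-\alpha_i).
\]
As $\lambda_ib<\alpha_i$, this forces $B'>b$. Hence $V'=\lambda_iB'-\alpha_i+\lambda(b-B')\leq\lambda_ib-\alpha_i<0$.

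\paragraph{A reference split.}
From now on, assume that neither case applies. We compare the routing with a fixed split that loads orbit $2$ critically. Put
\[
a_2=\frac{\alpha_2}{b},\qquad a_1=\lambda-a_2,\qquad\delta=\alpha_1-a_1b,\qquad d=w_2a_1-w_1a_2=w_2\lambda-a_2 .
\]
Then $\lambda_2<a_2\leq\lambda_0+\lambda_2$, $a_1\geq\lambda_1$ and $\delta=\alpha-\lambda b>0$. Substituting $\alpha_2=a_2b$ in \eqref{gain} shows that
\begin{equation}
g\leq1\quad\Longleftrightarrow\quad\rho d\leq a_2.\label{equiv}
\end{equation}
Define $R=A_2-A_2(0)-a_2B$, so that $A_2'=a_2B'+R'$ and $A_1'=a_1B'-R'$. By \eqref{f3},
\begin{equation}
R'\leq-(a_2-\lambda_2)\rho\ \text{ if }G>0,\qquad R'\geq0\ \text{ if }G<0.\label{R}
\end{equation}
Put $U=Q_2+a_2Z$, which lies between two positive multiples of $|Q|$. From \eqref{Z},
\begin{align}
Q_2'&=a_2(B'-b)+R'+L_2',\qquad U'=R'+L_2',\label{U}\\
G'&=-d(B'-b)+R'+w_2\delta+w_1L_2'-w_2L_1'.\label{G}
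\end{align}

\paragraph{Case 3: $d\leq0$.}
Take $V=w_2\max_i(Q_i/w_i)+a_2Z$, and put $h=d\rho+\alpha_2-w_2\alpha$. Our labelling gives $\alpha_2\leq w_2\alpha$. This inequality is strict if $d=0$, because $db<w_2\alpha-\alpha_2$. Thus $h<0$.

If $G>0$, then $V'=R'$ and \eqref{R} applies. If $G=0$, then
\[
V'=w_2(\lambda B'-\alpha)+\alpha_2-a_2B'\leq h.
\]
If $G<0$, then $\lambda_1\leq a_1$ gives
\[
V'=\frac{w_2}{w_1}(\lambda_1B'-\alpha_1)+\alpha_2-a_2B'\leq\frac{h}{w_1}.
\]

\paragraph{Case 4: $d>0$.}
Under the reference split, the mean service time in orbit $i$ would be
\[
\bar m_i=m_0+(m_i-m_0)\lambda_i/a_i .
\]
It lies between $m_0$ and $m_i$, and $a_1\bar m_1+a_2\bar m_2=\rho$. Define the excess work stored in the orbits, and the rate at which it is released, by
\[
M=\sum_{i=1}^2\int_{D_i}^{A_i}\big(\Gamma_i'(y)-\bar m_i\big)^+dy,\qquad
E=\sum_{i=1}^2\big((\Gamma_i\circ D_i)'-\bar m_iD_i'\big)^+ .
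\]
Then $0\leq M\leq W_1+W_2$. Put $c_1=\bar m_1-m_0$ and $c_2=m_0-\bar m_2$. Equation \eqref{f4} gives
\[
(\Gamma_i\circ A_i)'-\bar m_iA_i'=(\bar m_i-m_0)(a_iB'-A_i')=c_iR'.
\]
By the change of variables formula for monotone Lipschitz functions,
\begin{equation}
M'=\gamma_+(R')^++\gamma_-(R')^--E,\qquad\text{where }\gamma_\pm=c_1^\pm+c_2^\pm.\label{M}
\end{equation}
Moreover, \eqref{f5} and the identity $\rho(1+b)=b$ give
\begin{equation}
B'\leq\rho+\bar m_1\alpha_1+\bar m_2\alpha_2+E=b+\bar m_1\delta+E.\label{B}
\end{equation}

Since Case 2 does not apply, $m_0\leq\max\{\bar m_1,\bar m_2\}$. If $m_0\leq\min\{\bar m_1,\bar m_2\}$, then $\gamma_++\gamma_-=\bar m_1+\bar m_2-2m_0$ and $\gamma_-=\bar m_2-m_0$. Otherwise $\gamma_++\gamma_-=|\bar m_1-\bar m_2|$ and $\gamma_-=(\bar m_2-\bar m_1)^+$. In both situations, $d\leq a_1$ and \eqref{equiv} yield
\[
d(\gamma_++\gamma_-)<d\bar m_1+d\bar m_2\leq a_1\bar m_1+\frac{a_2\bar m_2}{\rho}\leq1,
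\qquad\gamma_-\leq\bar m_2<\frac1{a_2}.
\]
We can therefore choose $\nu$ with
\[
d\gamma_-<\nu<\min\{1-d\gamma_+,\,d/a_2\}.
\]
Put $\nu_0=\nu-d\gamma_-\in(0,1)$, and take
\[
V=G^-+dM+\nu U .
\]
This function lies between two positive multiples of $|Q|$. By \eqref{U} and \eqref{M},
\begin{equation}
V'\leq(G^-)'-dE+(R')^+-\nu_0(R')^-+\nu L_2'.\label{V}
\end{equation}
If $G\leq0$, then $Q_1>0$ and $L_1'=0$. So \eqref{G} and \eqref{B} give
\begin{equation}
G'\geq-dE+R'+\delta_0\quad\text{when }G\leq0,\qquad\text{where }\delta_0=(w_2-d\bar m_1)\delta.\label{G2}
\end{equation}
Here $\delta_0>0$, because $d\bar m_1\leq w_2a_1\bar m_1<w_2$. There are four possibilities.
\begin{enumerate}
\item $G>0$. Then $L_2'=0$, and \eqref{R} and \eqref{V} give $V'\leq-\nu_0(a_2-\lambda_2)\rho$.
\item $G=0$. Then $L_2'=G'=(G^-)'=0$, so $dE\geq R'+\delta_0$ by \eqref{G2}. If $R'\geq0$, then $V'\leq-\delta_0$. If $R'<0$, then $V'\leq-\nu_0(dE-R')\leq-\nu_0\delta_0$.
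\item $G<0$ and $Q_2>0$. Then $L_2'=0$ and $R'\geq0$. By \eqref{V} and \eqref{G2}, $V'\leq-\delta_0$.
\item $G<0$ and $Q_2=0$. Then $Q_2'=0$ and $R'\geq0$, so \eqref{U} gives $a_2(B'-b)\leq-L_2'$. By \eqref{G}, $G'\geq(d/a_2)L_2'+R'+w_2\delta$. Since $\nu<d/a_2$, \eqref{V} gives $V'\leq-w_2\delta$.
\end{enumerate}
Lemma \ref{lyap} completes the proof.\qed

\subsection{Proof of Theorem \ref{two}(b)}\label{pb}
Constants in $O(\cdot)$ depend only on the parameters fixed in the statement, and $\eps$ is small. Then $\lambda_i/\alpha_i<\lambda/\alpha$ for $i=1,2$, which gives the value of $\ell$. Also $\lambda_2m_2=\rho+O(\eps)$ and $1/m_2=O(\eps)$.

Let $\cG$ be the set of states with $G\geq0$ in which orbit $2$ is nonempty and holds only jobs of stream $2$. Put $\Phi=m_2Q_2$. On $\cG$ we have $|Q|\leq Q_2/w_2$. Arbitrarily large states of $\cG$ can be reached from $\emptyset$ in a single service.

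Consider the limit of a sequence as in Lemma \ref{escape}. It has $m_2Q_2(0)=1$, $G(0)\geq0$, and $\Gamma_2'=m_2$ on $[0,Q_2(0)]$. Since $\Gamma_1'\leq\eps$,
\begin{equation}
B'=\rho+(\Gamma_2\circ D_2)'+O(\eps),\qquad G'=A_2'-w_2\lambda B'-w_1D_2'+w_2D_1'.\label{b1}
\end{equation}
While $Q_2>0$ and $D_2$ moves through an interval on which $\Gamma_2'=m_2$, this becomes
\begin{equation}
B'=\alpha_2m_2(1+O(\eps)),\qquad G'=A_2'-(w_2\lambda+O(\eps))B'.\label{b2}
\end{equation}

\paragraph{Step 1: the orbits equalize.}
Let $t_1=\inf\{t:G(t)=0\}$. Before $t_1$, orbit $2$ is nonempty and receives only jobs of stream $2$. So \eqref{b2} holds, and $G'=-(w_2\lambda+O(\eps))B'$. Since $G(0)=O(\eps)$, the time $t_1$ is finite and $B(t_1)=O(\eps)$. On $[0,t_1]$, both $m_2D_2$ and $m_2(A_2-A_2(0))$ are at most $B$. Hence $m_2Q_2=1+O(\eps)$ there. Moreover, $\Gamma_2'=m_2$ on $[0,A_2(t_1)]$.

\paragraph{Step 2: the long jobs are served.}
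Put $t_2=t_1+Q_2(t_1)/\alpha_2$. By \eqref{f2}, $Q_2>0$ on $[t_1,t_2)$ and $D_2(t_2)=A_2(t_1)$. Thus \eqref{b2} holds on this interval, and $B(t_2)-B(t_1)=1+O(\eps)$.

If $G>0$, then $A_2'=\lambda_2B'$ and so $G'<0$. If $G<0$, then $A_2'=(\lambda-\lambda_1)B'$ and so $G'>0$. Therefore $G=0$ on $[t_1,t_2]$, and $A_2'=(w_2\lambda+O(\eps))B'$. By \eqref{f4}, $(\Gamma_2\circ A_2)'=(\rho+O(\eps))B'$. It follows that
\begin{equation}
Q_2(t_2)=w_2\lambda+O(\eps),\qquad\Gamma_2'=\frac{\rho}{w_2\lambda}+O(\eps)\ \text{ on }[A_2(t_1),A_2(t_2)].\label{b3}
\end{equation}

\paragraph{Step 3: orbit 2 collects long jobs again.}
Put $t_3=t_2+Q_2(t_2)/\alpha_2=O(1)$. Then $D_2(t_3)=A_2(t_2)$. Since $A_2$ is strictly increasing, $Q_2>0$ on $[t_2,t_3]$. On this interval, \eqref{b1} and \eqref{b3} give
\[
B'=\rho\Big(1+\frac{\alpha_2}{w_2\lambda}\Big)+O(\eps).
\]
Whenever $Q_1>0$, we therefore have
\[
G'\geq-w_2\lambda B'-w_1\alpha_2+w_2\alpha_1=w_2(\alpha-\lambda\rho)-(1+\rho)\alpha_2+O(\eps).
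\]
The right side is positive, because $\alpha>\lambda b$ and $g>1$ imply
\[
w_2(\alpha-\lambda\rho)>\frac{w_2\lambda\rho^2}{1-\rho}>(1+\rho)\alpha_2 .
\]
At any point where $G\leq0$ we have $Q_1>0$, so $G$ is strictly increasing near that point. As $G(t_2)=0$, it follows that $G>0$ on $(t_2,t_3]$. Hence orbit $2$ receives only jobs of stream $2$ in this interval, and
\[
m_2Q_2(t_3)=\lambda_2m_2\big(B(t_3)-B(t_2)\big)=\rho^2\Big(1+\frac{\alpha_2}{w_2\lambda}\Big)\frac{w_2\lambda}{\alpha_2}+O(\eps)=g+O(\eps).
\]

\paragraph{Step 4: return to $\cG$.}
Put $\theta=(1+g)/2$. Choose $t''$ slightly larger than $t_3$, and then $t'$ slightly larger than $t_2$, so that
\[
G>0\text{ on }[t',t''],\quad D_2(t'')>A_2(t'),\quad m_2Q_2(t'')>\theta,\quad Q_2>0\text{ on }[0,t''].
\]
These strict inequalities also hold for the scaled paths when $n$ is large. The number of arrivals during any one service is $o(r_n)$, because the limits are continuous. So no smart job joins orbit $2$ in $(r_nt',r_nt'']$, and every job that joined it earlier has left by $r_nt''$. Thus \eqref{ret} holds with $\tau_n=r_nt''$, and Lemma \ref{escape} applies.\qed

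\subsection{Proof of Theorem \ref{many}}\label{pm}
Two orbits will share a stream of rare long jobs, and this will make the stored work oscillate. Orbits with different retrial rates follow the oscillation with slightly different amplitudes. A chain of such orbits turns these differences into a flow of jobs towards the oscillating pair, which increases the amplitude.

\paragraph{Step 1: the system.}
Put $T=\sqrt N/4\geq2$ and $\kappa=1+1/T$. Note that
\begin{equation}
N-2\geq4T(2T+3).\label{N}
\end{equation}
Let $\alpha_i=\kappa$ if $N-i$ is even, and $\alpha_i=1$ otherwise. Write $s=N-1$ and $f=N$ for the last two orbits, the slow one and the fast one. The streams are as follows.
\begin{itemize}
\item The \textit{long} stream has rate $2\eps$ and access set $\{s,f\}$.
\item For $i\leq N-2$, the stream \textit{link $i$} has rate $\eps^2$ and access set $\{i,i+1\}$.
\item Orbit $i$ has a dedicated stream. Its rate is $\alpha_i-\eps^2-3N\eps^3$ for $i\leq N-2$, and $\alpha_i-\eps-\eps^3$ for $i=s,f$.
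\end{itemize}
Every stream except the long one has mean service time $\eps$. The mean $m$ of the long stream is chosen so that $\rho=1/2$. Then $b=1$. Assigning link $i$ to orbit $i$, and half of the long stream to each of $s$ and $f$, gives every orbit $i$ a total rate below $\alpha_i$. So \eqref{sub} holds and $\ell<1$.

Constants in $O(\cdot)$ now depend only on $N$. We first choose a small $\eta>0$, and then $\eps$ small compared with $\eta$. Note that $4\eps m=1+O(\eps)$.

\paragraph{Step 2: the set $\cG$.}
For an actual or fluid state, $Z$ is twice the mean work in the orbits. Put $x_i=Q_i/\alpha_i$, $U_i=Q_i+\alpha_iZ$ and
\[
\Delta=U_s-\frac{U_f}{\kappa}=x_s-x_f,\qquad p=\frac{U_f}{\kappa\Delta}-2T,\qquad\sigma=U_s+U_f,
\]
\[
\Phi=\sum_{i=1}^{N-2}iU_i+(N-1)\sigma .
\]
For $0\leq v\leq x_i$, let $\Lambda_i(v)=2\Gamma_i(A_i)-2\Gamma_i(A_i-\alpha_iv)$. This is twice the mean work of the last $\alpha_iv$ jobs in orbit $i$. Let $\cG$ consist of the states with $\Delta>0$ that satisfy
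\begin{gather}
|\Lambda_s(v)-\min\{v,\Delta\}|\leq\eta\Delta\ \ (v\leq x_s),\qquad|\Lambda_f(v)-(v-\Delta)^+|\leq\eta\Delta\ \ (v\leq x_f),\label{g1}\\
2/5\leq p\leq3/5,\label{g2}\\
U_i\leq i\sigma\quad(i\leq N-2).\label{g3}
\end{gather}
On $\cG$ we have $|Q|\leq\Phi$ and $\Delta\leq\Phi=O(\Delta)$.

To find large states in $\cG$, leave the first $N-2$ orbits empty and take, up to rounding, $x_f=(T+\frac14)n$ and $x_s=(T+\frac54)n$. Space long jobs evenly, with density $1/(2m\alpha_i)$ in orbit $i$, among the last $n$ jobs of $s$ and among all but the last $\kappa n$ jobs of $f$. Let the other jobs be dedicated. For large $n$ we get $Z=(T+\frac14+O(\eps))n$ and $p=\frac12+O(\eps)$, and the state belongs to $\cG$.

This state is accessible from $\emptyset$. Let $n'$ exceed the lengths of both lists. One service brings $n'$ dedicated jobs to $f$, then $3n'$ dedicated jobs to $s$, and then the desired list for $f$. Next the jobs of $s$ leave, and the desired list for $s$ arrives during the last of their services. Finally the $n'$ extra jobs of $f$ leave. Every long job joins the intended orbit, and this sequence of events has positive probability.

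Now consider a sequence as in Lemma \ref{escape}. Since $\Delta$ and $\Phi$ are comparable, we may rescale its limit so that $\Delta(0)=1$. The limit satisfies \eqref{g1}--\eqref{g3} at time $0$. Below, $p$ without an argument means $p(0)$.

As $B'\geq1/2$, we can use the busy time $u=B(t)$ as the time variable. We restrict it to $[0,2T+2]$ and write a dot for $d/du$. Let $\chi(u)\in[0,1]$ be the fraction of the long stream routed to $s$. Let $R_i$ be the amount of link $i$ routed to orbit $i+1$, with $R_0=0$. By \eqref{Z},
\begin{equation}
\begin{aligned}
\dot U_i&=\dot R_{i-1}-\dot R_i+\dot L_i-3N\eps^3\qquad(i\leq N-2),\\
\dot U_s&=\eps(2\chi-1)+\dot R_{N-2}+\dot L_s-\eps^3,\\
\dot U_f&=-\eps(2\chi-1)+\dot L_f-\eps^3.
\end{aligned}\label{slow}
\end{equation}
Here $0\leq\dot R_i\leq\eps^2$. Moreover, $\dot R_i=\eps^2$ when $Q_i>Q_{i+1}$, and $\dot R_i=0$ when $Q_i<Q_{i+1}$.

\paragraph{Step 3: a delay relation for $\chi$.}
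For $u<0$ define $\chi(u)=1_{\{u>-1\}}$. Put $\chi_s=\chi$, $\chi_f=1-\chi$ and $I(a)=\int_{a-1}^a\chi$.

Let $i\in\{s,f\}$. We have $\dot A_i=\alpha_i+O(\eps)$, and work enters orbit $i$ at rate $\chi_i/2+O(\eps)$. For $z\geq0$, position $A_i(0)+\alpha_iz$ is therefore filled at time $z+O(\eps)$, and
\[
2\Gamma_i(A_i(0)+\alpha_iz)-2\Gamma_i(A_i(0))=\int_0^z\chi_i+O(\eps).
\]
By \eqref{g1}, the same formula holds for $-x_i(0)\leq z\leq0$ with error at most $\eta$. Taking differences, we obtain at time $u$
\begin{equation}
\Lambda_i(v)=\int_{u-v}^u\chi_i+O(\eta),\quad\text{with error }O(\eps)\text{ if }v\leq u-\tfrac1{10}.\label{prof}
\end{equation}
The first $N-2$ orbits hold work $O(\eps)$, so $Z=\Lambda_s(x_s)+\Lambda_f(x_f)+O(\eps)$.

Up to and including the first time at which $s$ or $f$ is empty, \eqref{slow} gives
\begin{equation}
x_s=x_f+1+O(\eps),\qquad x_f+Z=2T+p+O(\eps).\label{xs}
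\end{equation}
By \eqref{prof}, $Z=x_f+I(u-x_f)+O(\eta)$. Hence
\begin{equation}
2x_f+I(u-x_f)=2T+p+O(e),\label{delay}
\end{equation}
with $e=\eta$. Since $0\leq I\leq1$,
\begin{equation}
|x_f-T|\leq\tfrac3{10}+O(\eta),\qquad x_s\leq T+\tfrac{13}{10}+O(\eta).\label{range}
\end{equation}
So neither orbit empties, and these relations hold on all of $[0,2T+2]$. By \eqref{prof} and \eqref{range}, we may take $e=\eps$ in \eqref{delay} when $u\geq T+3/2$.

The function $I$ is $1$-Lipschitz. Subtracting $2T+I(u-T)$ from \eqref{delay} therefore gives
\begin{equation}
x_f(u)-T=h(u)\big(p-I(u-T)\big)+O(e),\qquad\tfrac13\leq h(u)\leq1.\label{comp}
\end{equation}
Also $T(Q_f-Q_s)=x_f-T+O(\eps)$ by \eqref{xs}. The routing rule now yields, for some $C=C(N)$,
\begin{equation}
\chi(u)=1\ \text{ if }I(u-T)<p-Ce,\qquad\chi(u)=0\ \text{ if }I(u-T)>p+Ce.\label{relay}
\end{equation}

\paragraph{Step 4: one oscillation.}
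Put $u_1=T-1+p$. For $0\leq u\leq T$ we have $I(u-T)=(u-T+1)^+$. By \eqref{relay}, $\chi=1$ on $(-1,u_1-O(\eta))$ and $\chi=0$ on $(u_1+O(\eta),T)$. For $T\leq u\leq2T$ it follows that
\[
I(u-T)=\min\{1,\,p+2T-u\}+O(\eta).
\]
Hence $\chi=0$ on $(u_1+O(\eta),2T-O(\eta))$.

Now $I'(a)=\chi(a)-\chi(a-1)$. So $I$ is nonincreasing on $[T-\frac14,T+\frac32]$, and its slope is exactly $-1$ on $[T-\frac14,T+\frac14]$. Since $I(T)=p+O(\eta)$, there is $u_2=2T+O(\eta)$ with $I(u_2-T)=p$. For $u\geq2T-\frac14$ we may use \eqref{relay} with $e=\eps$. Putting $u_*=u_2+1$, we obtain
\begin{equation}
\chi=0\ \text{ on }(u_1+O(\eta),\,u_2-O(\eps)),\qquad\chi=1\ \text{ on }(u_2+O(\eps),\,u_*).\label{edge}
\end{equation}

\paragraph{Step 5: conditions \eqref{g1}--\eqref{g3} hold strictly at $u_*$.}
By \eqref{range}, $u_*-x_s(u_*)\geq T-\frac3{10}-O(\eta)$, whereas $u_1\leq T-\frac25$. So \eqref{prof} and \eqref{edge} give, at time $u_*$,
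\[
\Lambda_s(v)=\min\{v,1\}+O(\eps),\qquad\Lambda_f(v)=(v-1)^++O(\eps).
\]
Since $\Delta(u_*)=1+O(\eps)$, condition \eqref{g1} holds strictly.

Next,
\[
\int_0^{u_*}(2\chi-1)=2(u_1+1)-(2T+1)+O(\eta)=2p-1+O(\eta).
\]
By \eqref{slow}, $U_s$ and $-U_f$ each change by $\eps(2p-1+O(\eta))$. The quantity $p+2T=(\kappa U_s/U_f-1)^{-1}$ decreases in $U_s$ and increases in $U_f$. In the range considered, both partial derivatives are bounded and bounded away from zero. Therefore
\[
|p(u_*)-\tfrac12|\leq(1-c\eps)\,|p-\tfrac12|+O(\eps\eta)
\]
for some $c=c(N)>0$. The right side is less than $1/10$ when $\eta$ is small. So \eqref{g2} holds strictly.

Finally we show, by induction on $i\leq N-2$, that $U_i<i\sigma$ on $(0,u_*]$. Set $Q_0=0$, and note that $\kappa Z<\sigma$. At any point where $U_i\geq i\sigma$, the induction hypothesis gives
\[
Q_i=U_i-\alpha_iZ>(i-1)\sigma\geq Q_{i-1}.
\]
Near such a point $\dot L_i=\dot R_{i-1}=0$. Since $\dot\sigma\geq-2\eps^3$, the derivative of $U_i-i\sigma$ there is at most $(2i-3N)\eps^3<0$. This function starts at a nonpositive value, so it is negative on $(0,u_*]$.

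\paragraph{Step 6: $\Phi$ grows.}
By \eqref{slow},
\begin{equation}
\Phi(u_*)-\Phi(0)\geq\sum_{i\leq N-2}R_i(u_*)+\sum_iL_i(u_*)-O(\eps^3).\label{pump}
\end{equation}
We claim that the two sums total at least $\eps^2$. We may assume that $\sum_iL_i(u_*)\leq\eps$. Then every $U_i$ is constant up to $O(\eps)$ on $[0,u_*]$.

Fix $u\in[0,1]$. We have $I(u-T)=0$ and $I(u)=1$. By \eqref{xs} and \eqref{comp},
\[
Z(u+T)-Z(u)\geq\frac p3+\frac{1-p}3-O(\eta)=\frac13-O(\eta).
\]
Recall that $Q_i=U_i-\alpha_iZ$ and $|\alpha_{i+1}-\alpha_i|=1/T$. So each gap $Q_{i+1}-Q_i$ changes by at least $1/(4T)$ in absolute value between the times $u$ and $u+T$. Suppose that all gaps with $i\leq N-2$ were nonnegative at both times. Summing them would give
\[
Q_s(u)+Q_s(u+T)\geq\frac{N-2}{4T}\geq2T+3,
\]
by \eqref{N}. This contradicts \eqref{range}. Hence, at one of the two times, $Q_i>Q_{i+1}$ for some $i\leq N-2$. Therefore $\sum_i(\dot R_i(u)+\dot R_i(u+T))\geq\eps^2$ for almost every $u\in[0,1]$. Integrating proves the claim.

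Since $\Phi(0)=O(1)$, inequality \eqref{pump} gives $\Phi(u_*)>\theta\Phi(0)$, with $\theta>1$ depending only on $N$ and $\eps$. The elapsed idle time is at most $2u_*$, and $Q_s>0$ throughout. By uniform convergence, these strict inequalities and those of Step 5 hold for the scaled paths when $n$ is large. This is \eqref{ret}, and Lemma \ref{escape} completes the proof.\qed

\section{Numerical illustration}\label{num}
Table \ref{tab} evaluates the formula of Corollary \ref{three}. The guaranteed load decreases like $\sqrt{8/\kappa}$, so transience occurs at arbitrarily small loads.

\begin{table}[h]
\centering
\caption{Supremum of the loads that guarantee stability of the shortest-orbit policy with two orbits}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
ratio $\kappa$ & $\leq3$ & $5$ & $9$ & $19$ & $99$\\
\hline
load & $1$ & $0.943$ & $0.8$ & $0.6$ & $0.28$\\
\hline
\end{tabular}
\end{table}

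For example, take $\alpha_1=99$, $\alpha_2=1$, $\lambda=50$ and $\rho=1/4$. Then $g=13/8$, so the mixes of Theorem \ref{two}(b) are transient at load $3/8$. Now confine all smart jobs to orbit $1$. The load of this restricted system is below $0.38$. No routing choice remains, so the weights are irrelevant and Proposition \ref{cap}(i) shows that it is stable. Here it is the freedom to choose the shorter orbit that causes the instability.

\section{Conclusion and future work}
With class-dependent service times and FIFO orbits, joining the shorter of two orbits is throughput optimal exactly when the retrial rates are within a factor of three. With $N\geq64$ orbits and overlapping access sets, a factor $1+4/\sqrt N$ can already be too large. Weighting the orbit lengths by the retrial rates attains the capacity region for every $N$.

Several questions remain open. One is the stability region of an individual two-orbit mix when $g>1$. Another is whether $N^{-1/2}$ is the true order of the tolerance for $N$ orbits. A third is whether the functional of Case 4 can be used to prove the heavy-traffic state-space collapse suggested in \cite{dim21}.

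\appendix
\section{Proof of Lemma \ref{fluid}}\label{appA}
Let $n_k(t)$ be the number of services of stream $k$ begun by idle time $t$. Every sample path satisfies $Q_i=A_i-D_i\geq0$, equation \eqref{f4}, and
\[
B=\sum_kS_k(n_k),\qquad\sum_iA_{ki}=P_k(B),\qquad\sum_km_kn_k=\sum_km_kF_k+\sum_i\Gamma_i(D_i).
\]
The last identity uses the FIFO order. The increments of $D_i$ are at most those of $H_i$, with equality over intervals on which $Q_i>0$. The increments of $n_k$ are at most those of $F_k+\sum_iH_i$. The functions $\Gamma_i$ are uniformly Lipschitz.

By Helly's theorem, the scaled $Q_i(0),D_i,n_k,\Gamma_i$ converge along a subsequence, and the limit functions are Lipschitz. The convergence is locally uniform, since the functions are monotone and their limits are continuous. The first two identities give the same conclusion for $B$ and, along a further subsequence, for $A_{ki}$. Passing to the limit yields \eqref{f1}, \eqref{f2}, \eqref{f4}, \eqref{f5} and the bounds on $\Gamma_i'$.

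For \eqref{f3}, suppose that the limit has $Q_i(t)/w_i>Q_j(t)/w_j$, where $t>0$ and $i,j\in J_k$. Consider a job blocked during a service that begins in the scaled interval $(t-h,t+h]$. In scaled units, it sees at least $A_i(t-h)-D_i(t+h)$ jobs in orbit $i$, and at most $A_j(t+h)-D_j(t-h)$ in orbit $j$. For small $h$ and large $n$, no such job of stream $k$ joins orbit $i$.\qed

\section{Proof of Lemma \ref{lyap}}\label{appB}
Put $t_*=C/c$. Every fluid path with $|Q(0)|=1$ has $Q(t_*)=0$. Take initial states $x_n$ with $r_n=|x_n|\to\infty$, and drive all the paths by the same primitives. By the strong law of large numbers, the sequence is almost surely regular. Lemma \ref{fluid} then gives $|X^n(t_*r_n)|/r_n\to0$ almost surely.

Put $\bar B=\sum_kS_k(F_k+\sum_iH_i)$. The variables $|X^n(t_*r_n)|/r_n$ are bounded by
\[
1+r_n^{-1}\sum_kP_k\big(\bar B(t_*r_n)\big).
\]
These bounds have a common finite mean, to which they converge almost surely. They are therefore uniformly integrable. Hence there is $n_0$ such that
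\[
\mathbb E_x\big|X(t_*|x|)\big|\leq|x|/2\qquad\text{whenever }|x|>n_0.
\]
Observe the chain at the times $\tau_0=0$, $\tau_{j+1}=\tau_j+t_*|X(\tau_j)|$, until $|X(\tau_j)|\leq n_0$. Summing a geometric series shows that the finite set $\{|x|\leq n_0\}$ is reached from $x$ in mean time at most $2t_*|x|$. One transition adds a number of jobs with finite mean, so the return times to this set have finite means. Since $\emptyset$ is accessible from each of its states, $\emptyset$ is positive recurrent.\qed

\section{Proof of Lemma \ref{escape}}\label{appC}
Write $\bar y$ for the rate of a primitive $Y$. There is $\delta\in(0,1)$ with the following property. If a sample path starts in $\cG$ with $r=\Phi(X(0))\geq1/\delta$, and all its primitives satisfy
\begin{equation}
|Y(v)-\bar yv|\leq\delta r\qquad(0\leq v\leq r/\delta),\label{reg}
\end{equation}
then it satisfies \eqref{ret} at some time $\tau\leq t_*r$. Otherwise, counterexamples for $\delta=1/n$ would form a regular sequence, and a convergent subsequence would contradict the hypothesis.

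Fix a small $\delta'\in(0,1)$. Start from a state of $\cG$ that is accessible from $\emptyset$ and has $r_0=\Phi(X(0))\geq1/\delta$. Let $\Omega$ be the event that
\[
|Y(v)-\bar yv|\leq\delta'(v+r_0)\qquad\text{for all }v\geq0\text{ and all primitives }Y.
\]
By the strong law, $\mathbb P(\Omega)>0$ if $r_0$ is large. On $\Omega$ we construct times $0=\tau_0<\tau_1<\cdots$ with the following properties. The state $X(\tau_j)$ lies in $\cG$, and $X\neq\emptyset$ on $[0,\tau_j]$. With $r_j=\Phi(X(\tau_j))$,
\[
r_{j+1}\geq\theta r_j,\qquad\tau_{j+1}-\tau_j\leq t_*r_j .
\]

Suppose that $\tau_j$ has been constructed. Then $\tau_j\leq t_*r_j/(\theta-1)$. The path after $\tau_j$ is driven by the shifted primitives $Y(v_Y+\cdot)-Y(v_Y)$, where $v_Y$ is one of $\tau_j$, $B(\tau_j)$ and $n_k(\tau_j)$. On $\Omega$, each shift is at most $C'r_j$, where $C'$ does not depend on $j$, $r_0$ or $\delta'$. For $v\leq r_j/\delta$, each shifted primitive therefore differs from $\bar yv$ by at most
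\[
\delta'(2C'+2+1/\delta)\,r_j .
\]
This is at most $\delta r_j$ if $\delta'$ was chosen small enough. So \eqref{reg} holds at scale $r_j$, and $\tau_{j+1}$ exists.

Since $r_j\to\infty$ and the chain makes finitely many transitions in bounded time, $\tau_j\to\infty$. Thus, from a state accessible from $\emptyset$, the chain avoids $\emptyset$ forever with positive probability. Hence $\emptyset$ is transient.\qed

\end{document}
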